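# Sharp Miscoverage Bounds for Rectangular Hull Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the rectangular hull of $B$ independent estimators misses a parameter in $\mathbb R^d$. When the orthant median bias is at most $\delta$, we find the exact range of this probability for all $B$, $d$ and $\delta$. The additive error $2^{d-1}B(B-1)\delta^2$ of Jain and Kuchibhotla (2023) is thereby replaced by the multiplicative error of the univariate case. We then weaken the hypothesis. If the bias compares only opposite orthants, so that it vanishes for all centered Gaussian laws, the same upper bound holds up to $O(\log B/B)$, uniformly in $d$ and $\delta\le1/4$. If only the individual coordinates are median unbiased, we find the exact worst-case miscoverage in every dimension once $B\ge C\log(2d)$. Hoel and Scheuer (1961) treated this last problem for $d\le7$.

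## 1 Introduction

Wald intervals, the bootstrap and subsampling all rely on approximating the distribution of an estimator. The HulC of Kuchibhotla et al. (2021) avoids this step. It computes the estimator on $B$ disjoint batches and reports the range of the results, and its coverage is controlled by the median bias alone. For a parameter in $\mathbb R^d$, one can report the smallest axis-parallel box containing the $B$ estimates. If each coordinate has median bias at most $\delta$, the union bound used in that work gives a miscoverage of at most $d\{(1/2+\delta)^B+(1/2-\delta)^B\}$.

Jain and Kuchibhotla (2023) went beyond the union bound using the orthant median bias. Their Theorem 3.2 bounds the miscoverage from both sides, and their Theorems 3.4 and 3.5 deduce the validity of a calibrated rectangular hull. These bounds are exact for $\delta=0$, but their error grows exponentially with $d$ for $\delta>0$. Moreover, correlated Gaussian estimators have positive orthant median bias. The authors ask for sharp bounds and for results under weaker notions of bias.

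The weakest setting, in which only the marginal medians are correct, is classical. Dunn (1959) studied it for $d=2$. Hoel and Scheuer (1961) obtained a sharp bound for $d\le7$, assuming that the structure of the extremal distribution does not depend on the sample size. For general $d$, the inequality of Hunter (1976) gives $dp-(d-1)p^2$, where $p=2^{1-B}$. This is the best that the pairwise probabilities of the miscoverage events can give (Ramachandra and Natarajan, 2020), and its gain over the union bound vanishes as $d\to\infty$ with $dp$ fixed.

In this paper we obtain the sharp form of the theorem of Jain and Kuchibhotla and extend it to two weaker hypotheses. Section 2 defines the median biases we use. Section 3 gives the exact range of the miscoverage under orthant median bias. Section 4 extends the upper bound to estimators that are close to centrally symmetric. Section 5 treats the problem of Hoel and Scheuer in arbitrary dimension, and Section 6 states what remains open. Proofs are in the supplement.

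## 2 Multivariate median bias

Let $\widehat\theta^{(1)},\dots,\widehat\theta^{(B)}$ be independent and identically distributed (iid) estimators of $\theta_0\in\mathbb R^d$, and set
$$
\text{Rect-Hull}_B=\prod_{j=1}^d\Big[\min_b\widehat\theta^{(b)}_j,\ \max_b\widehat\theta^{(b)}_j\Big],\qquad p=2^{1-B},\qquad \lambda=dp .
$$
As in Jain and Kuchibhotla (2023), an estimator is called MCH if no coordinate of $\widehat\theta-\theta_0$ has an atom at zero. In that case let $\mu$ be the law of $\xi=\operatorname{sign}(\widehat\theta-\theta_0)\in\{-1,1\}^d$. The hull misses $\theta_0$ exactly when some coordinate is constant across $\xi^{(1)},\dots,\xi^{(B)}$. We write $\mathrm{Mis}_B(\mu)$ for the probability of this event. Every law $\mu$ arises from some absolutely continuous estimator.

Define
$$
\delta_O(\mu)=\frac12\Big(1-2^d\min_\eta\mu(\eta)\Big),\qquad
\delta_A(\mu)=\frac12\Big(1-\sum_\eta\min\{\mu(\eta),\mu(-\eta)\}\Big),\qquad
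\delta_R(\mu)=\frac12\max_j|\mathbb E\xi_j| .
$$
The first and third are the orthant and rectilinear median biases of Jain and Kuchibhotla (2023). We call the second the *antipodal median bias*. All three coincide for $d=1$. We call $\mu$ *symmetric* if $\delta_A(\mu)=0$ and *balanced* if $\delta_R(\mu)=0$.

For an estimator that is not MCH, replace zero signs by $\pm1$ using any randomized rule, independently for each estimator. This can only enlarge the miscoverage event. Define each bias as its minimum over such rules, which recovers the general definitions of Jain and Kuchibhotla. All upper bounds below then hold for arbitrary estimators, while the lower bounds concern MCH estimators.

### 2.1 Comparison of the median biases

**Proposition 2.1.** *Let $0\le\delta\le1/2$. Then $\delta_O(\mu)\le\delta$ if and only if*
$$
\mu=(1-2\delta)\sigma+2\delta\nu \tag{1}
$$
*for probability measures $\sigma,\nu$ with $\sigma$ uniform. Likewise, $\delta_A(\mu)\le\delta$ if and only if (1) holds with $\sigma$ symmetric. Consequently $\delta_R\le\delta_A\le\delta_O$.*

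The proof is in Section S.1. Both inequalities can be strict.

**Example 1: Central symmetry.** If $\widehat\theta-\theta_0\sim N(0,\Sigma)$ with $\Sigma$ positive definite, then $\delta_A=0$, whereas $\delta_O>0$ unless $\Sigma$ is diagonal. More generally, $\delta_A\to0$ whenever the rescaled error converges in law to a centrally symmetric MCH vector. An absolutely continuous estimator with zero Tukey median bias is angularly symmetric (Zuo and Serfling, 2000, Theorem 2.6), so it too has $\delta_A=0$. $\diamond$

**Example 2: A parity constraint.** Let $\xi_1,\xi_2$ be independent fair signs and $\xi_3=\xi_1\xi_2$. Then $\delta_R=0$ and $\delta_A=1/2$. The coverage is $(1-p)(1-2p)$, which for $B\ge2$ is below the value $(1-p)^3$ for independent signs. $\diamond$

## 3 Orthant median bias

Set $g_m(x)=1-(1-2^{-m})^x$, with $g_0(x)=\mathbf 1\{x>0\}$ and $g_m(\infty)=1$. Let
$$
K\sim\mathrm{Binomial}(B,2\delta),\qquad M=B-\max\{K,1\},
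$$
and define
$$
L^*(B,\delta;d)=\mathbb E\big[2^{M+1-B}g_M(d)\big],\qquad U^*(B,\delta;d)=\mathbb E\big[g_M(d)\big].
$$

**Theorem 3.1.** *For all $B,d\ge1$ and $0\le\delta\le1/2$, if $\delta_O(\mu)\le\delta$, then*
$$
L^*(B,\delta;d)\le\mathrm{Mis}_B(\mu)\le U^*(B,\delta;d).
$$
*Every value in this interval is attained. In (1), the upper bound is attained when $\nu$ is a point mass, and the lower bound when $\nu$ is uniform on two opposite points. The upper bound also holds for independent estimators with different laws, each of orthant median bias at most $\delta$.*

See Section S.1 for a proof. For $d=1$, the bounds are $2^{1-B}$ and $(1/2+\delta)^B+(1/2-\delta)^B$, as for the univariate HulC.

For comparison, the upper bound in Theorem 3.2 of Jain and Kuchibhotla (2023) is at least $2^{d-1}(2\delta)^B-e^\lambda$. With $d=100$, $B=12$ and $\delta=0.01$, it exceeds $10^9$. To four decimals, the union bound is then $0.0501$ and the exact range is $[0.0476,0.0489]$.

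Their Algorithm 1 sets $B_\alpha=\lceil1-\log_2(1-(1-\alpha)^{1/d})\rceil$. It draws $B^*\in\{B_\alpha-1,B_\alpha\}$ independently of the data so that $\mathbb E g_{B^*-1}(d)=\alpha$, and returns the hull $\widehat{\mathrm{CI}}_\alpha$ of $B^*$ batch estimators.

**Corollary 3.2.** *Suppose that, given $B^*$, the batch estimators are iid and MCH with orthant median bias at most $\delta$. Then*
$$
1-B_\alpha(B_\alpha-1)\delta^2\le\frac{\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_\alpha)}{\alpha}\le\frac{(1+2\delta)^{B_\alpha}+(1-2\delta)^{B_\alpha}}2\le\cosh(2B_\alpha\delta).
$$
*For fixed $\alpha$ and $d\to\infty$, the worst-case miscoverage tends to $\alpha$ if and only if $\delta\log d\to0$.*

The earlier error term $2^{d-1}B_\alpha(B_\alpha-1)\delta^2$ vanishes only if $2^{d/2}\delta\log d\to0$.

## 4 Antipodal median bias

The upper bound of Theorem 3.1 remains true with $\delta_A$ in place of $\delta_O$ if the dimension is slightly inflated. Let $\psi(x)=x^{-1}\log\{1+4^x(e^x-1-x)\}$. Then $\psi\le\log(4e)$, and $\psi(x)\sim x/2$ as $x\to0$. Define $\varepsilon_0=\varepsilon_1=\infty$ and, for $m\ge2$,
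$$
\varepsilon_m=\min_{t\in\{1,\dots,m-1\}}\Big\{2^{-t}+\frac{t}{m-t}\,\psi(d2^{-m})\Big\}.
$$
Taking $t=\lceil\log_2m\rceil$ shows that $\varepsilon_m=O(\log m/m)$ uniformly in $d$.

**Theorem 4.1.** *For all $B,d\ge1$ and $0\le\delta\le1/2$, if $\delta_A(\mu)\le\delta$, then*
$$
\mathrm{Mis}_B(\mu)\le\mathbb E\big[g_M\big((1+\varepsilon_M)d\big)\big]. \tag{2}
$$
*Consequently, as $B\to\infty$, uniformly in $d\ge1$ and $\delta\le1/4$,*
$$
0\le\max_{\delta_A(\mu)\le\delta}\mathrm{Mis}_B(\mu)-U^*(B,\delta;d)=O\Big(\frac{\log B}{B}\Big). \tag{3}
$$

See Section S.2 for a proof. We have $M=B-1$ unless $K\ge2$, and $\mathbb P(K\ge2)\le2B^2\delta^2$. Hence the unmodified Algorithm 1, applied to estimators with antipodal median bias at most $\delta$, satisfies
$$
\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_\alpha)\le\alpha\Big(1+O\Big(\frac{\log B_\alpha}{B_\alpha}\Big)\Big)+2B_\alpha^2\delta^2
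$$
as $B_\alpha\to\infty$. It therefore has asymptotic level $\alpha$ when $d\to\infty$ and $\delta\log d\to0$, however strongly the coordinates are correlated. The union bound does not give a limit below $\log(1/(1-\alpha))$ here.

In fixed dimension, the inflation is unnecessary for large $B$.

**Theorem 4.2.** *For each $d$ there is $B_0(d)$ such that, for all $B\ge B_0(d)$ and all symmetric $\mu$,*
$$
\mathrm{Mis}_B(\mu)\le1-(1-p)^d,
$$
*with equality only for the uniform law.*

The proof is in Section S.3. This is an analogue for the rectangular hull of the Gaussian inequality of Šidák (1967).

## 5 Rectilinear median bias

Example 2 shows that independence need not be the worst case without symmetry. Let
$$
W(B,d)=\max\{\mathrm{Mis}_B(\mu):\mu\text{ balanced}\}.
$$
Write $d=2^k-1+r$ with $1\le r\le2^k$, and set
$$
c(B,d)=(1-rp)\prod_{i=0}^{k-1}(1-2^ip).
$$

**Theorem 5.1.** *For all $B,d\ge1$, we have $W(B,d)\ge1-c(B,d)$. There is an absolute constant $C$ such that*
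$$
W(B,d)=1-c(B,d)\qquad\text{whenever } B\ge C\log(2d).
$$

See Section S.4 for a proof. The maximum is taken over all balanced laws, which may depend on $B$. An extremal law uses $k+1$ independent fair signs. Its coordinates are all nonempty products of the first $k$ signs, together with $r$ distinct products involving the last one. This is the standard parity construction of pairwise independent signs. For $r=2^k$ it corresponds to the affine hyperplane covering design (see Gordon et al., 1996).

The constant $C$ given by the proof is large, so Theorem 5.1 concerns miscoverage that is polynomially small in $d$. The next result also covers fixed confidence levels. Let
$$
\varphi(x)=\prod_{i\ge1}(1-x2^{-i})=1-x+\frac{x^2}3-\cdots,\qquad \varphi_+(x)=\varphi(x)\mathbf 1\{x\le2\}.
$$

**Theorem 5.2.** *For all $d\ge1$ and all integers $1\le t<B-1$,*
$$
W(B,d)\le1-\varphi_+(\lambda)+\lambda2^{-t}+\frac{\lambda^2t}{2(B-1-t)} .
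$$
*If $\mu$ is balanced with pairwise independent coordinates, then for every $B\ge1$,*
$$
\mathrm{Mis}_B(\mu)\le1-\varphi_+(\lambda+p)/\varphi(p).
$$
*The last bound is attained whenever $d+1$ is a power of two.*

The proof is in Section S.5. Taking $t=\lceil\log_2B\rceil$ and using the lower bound of Theorem 5.1, we get for each integer $j\ge0$,
$$
\lim_{B\to\infty}W\big(B,\,2^{B-1-j}-1\big)=1-\varphi(2^{-j}).
$$
For $j=0$, the worst balanced law has limiting miscoverage $0.711\ldots$ and the worst symmetric law has limiting miscoverage $1-1/e=0.632\ldots$, while the union bound tends to $1$.

## 6 Discussion

We have determined the range of the miscoverage under orthant median bias for all values of the parameters. Under the weaker hypotheses, two questions remain.

Firstly, we do not know whether Theorem 4.2 holds for all $B$, and we have not estimated $B_0(d)$. By Theorem 4.1, any failure amounts to at most a factor $1+O(\log B/B)$ in the dimension.

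Secondly, we conjecture that $W(B,d)=1-c(B,d)$ for all $B$ and $d$. When $B\to\infty$ and $\lambda$ tends to a limit in $(0,2)$, our bounds match if this limit is a power of two. For other limits they differ by the gap between $\varphi$ and its linear interpolation at the powers of two.

---

# Supplement

Let $S$ be the set of coordinates that are constant across $\xi^{(1)},\dots,\xi^{(B)}$, and let $N=|S|$. The coverage is $\mathbb P(N=0)$. For $T\subseteq[d]$, write $\eta_T=\prod_{j\in T}\eta_j$, let $\mu_T$ be the marginal of $\mu$ on $T$, and set
$$
q_T=\mathbb P(T\subseteq S)=\sum_{\eta\in\{-1,1\}^T}\mu_T(\eta)^B .
$$

We also use a one-sided process. For iid sign vectors $\zeta^{(1)},\dots,\zeta^{(n)}$, let $S_0=[d]$ and
$$
S_s=\{j:\zeta^{(1)}_j=\dots=\zeta^{(s)}_j=1\},\qquad N_s=|S_s|,\qquad u_T=\mathbb P(\zeta^{(1)}_j=1\text{ for all }j\in T).
$$
Sign vectors are multiplied coordinatewise. Multiplication by a fixed sign vector preserves symmetry, balance and pairwise independence.

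## S.1 Proofs of Proposition 2.1, Theorem 3.1 and Corollary 3.2

*Proof of Proposition 2.1.* The largest multiple of the uniform law dominated by $\mu$ has mass $1-2\delta_O$. The largest symmetric measure dominated by $\mu$ is $\eta\mapsto\min\{\mu(\eta),\mu(-\eta)\}$, which has mass $1-2\delta_A$. This gives both equivalences and $\delta_A\le\delta_O$. A symmetric $\sigma$ has mean zero, so (1) gives $|\mathbb E\xi_j|\le2\delta$. Hence $\delta_R\le\delta_A$. $\square$

*Proof of Theorem 3.1.* Generate each sign vector from the mixture (1), and let $K$ count those drawn from $\nu$. Given $K=0$, the miscoverage is $g_{B-1}(d)$.

If $K\ge1$, let $Z$ be the number of coordinates on which the $K$ draws from $\nu$ agree. Given these draws, each such coordinate belongs to $S$ independently with probability $2^{-(B-K)}$. The conditional miscoverage is therefore $g_M(Z)$. Since $g_M$ is nondecreasing and concave with $g_M(0)=0$,
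$$
\frac Zd\,g_M(d)\le g_M(Z)\le g_M(d).
$$
The right inequality proves the upper bound, even if $\nu$ varies between estimators. It is an equality when $\nu$ is a point mass.

For the lower bound, put $\nu_j=\nu(\eta_j=1)$. Then
$$
\mathbb E[Z\mid K]=\sum_j\{\nu_j^K+(1-\nu_j)^K\}\ge d2^{1-K}=d2^{M+1-B}.
$$
If $\nu$ is uniform on two opposite points, then $Z\in\{0,d\}$ and $\nu_j=1/2$, so equality holds throughout. Intermediate values are attained by continuity in $\nu$. $\square$

*Proof of Corollary 3.2.* Concavity of $x\mapsto1-(1-x)^d$ gives $g_m(d)\le g_{m-1}(d)\le2g_m(d)$. Hence
$$
\frac{U^*}{g_{B-1}(d)}\le\mathbb E\,2^{\max\{K,1\}-1}=\frac{(1+2\delta)^B+(1-2\delta)^B}2=\sum_{j\ge0}\binom B{2j}(2\delta)^{2j},
$$
$$
\frac{L^*}{g_{B-1}(d)}\ge\mathbb E\,2^{1-\max\{K,1\}}\ge1-\frac12\mathbb E\binom K2=1-B(B-1)\delta^2 .
$$
Both bounds are monotone in $B$, and averaging over $B^*$ proves the inequalities. As $B_\alpha\sim\log_2d$, the condition $\delta\log d\to0$ is sufficient.

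For necessity, note that
$$
U^*-g_{B-1}(d)\ge\mathbb P(K\ge2)\{(1-p)^d-(1-2p)^d\}.
$$
For $B\in\{B_\alpha-1,B_\alpha\}$, the quantity $dp$ is bounded away from $0$ and $\infty$, so the term in braces is bounded away from zero. Finally, $\mathbb P(K\ge2)\to0$ forces $B\delta\to0$. $\square$

## S.2 Proof of Theorem 4.1

The following lemma exchanges uniform sign vectors for the given ones, one at a time, as in Lindeberg's method. The loss is controlled by counting the possible surviving sets, an idea related to the counting bound of Kleitman and Spencer (1973).

**Lemma S.1.** *If the law of $\zeta^{(1)}$ is symmetric and $n\ge2$, then $\mathbb P(N_n=0)\ge\exp\{-(1+\varepsilon_n)d2^{-n}\}$.*

*Proof.* Put $x=d2^{-n}$, $z_s=1-2^{s-n}$ and $a_s=\mathbb E z_s^{N_s}$, with $0^0=1$. Then $a_n=\mathbb P(N_n=0)$, and $a_s>0$ for $s<n$. Fix $1\le s<n$, write $z=z_{s+1}$, and define
$$
w_T=\Big(\frac{1-z}2\Big)^{|T|}\mathbb E\big[z^{N_s-|T|};\,T\subseteq S_s\big],\qquad v_T=2^{|T|}u_T .
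$$
Since $z_s=z+(1-z)/2$, the binomial theorem gives $a_s=\sum_Tw_T$. Also,
$$
z^{N_{s+1}}=\prod_{j\in S_s}\big(z+(1-z)\mathbf 1\{\zeta_j^{(s+1)}=-1\}\big).
$$
By symmetry, all coordinates in $T$ equal $-1$ with probability $u_T$. Expanding the product therefore gives $a_{s+1}=\sum_Tw_Tv_T$.

We have $v_T=1$ for $|T|\le1$, and $w_T\le2^{(s-n)|T|}u_T^s=2^{-n|T|}v_T^s$ for every $T$. Let
$$
Q=\sum_{|T|\ge2}2^{-n|T|}\le e^x-1-x .
$$
Jensen's inequality for $v\mapsto v^{-s}$, with weights $w_T/a_s$, yields
$$
\Big(\frac{a_{s+1}}{a_s}\Big)^{-s}\le\frac1{a_s}\sum_{T:\,w_T>0}w_Tv_T^{-s}\le1+\frac Q{a_s}. \tag{E.1}
$$
It follows that $1+Q/a_{s+1}\le(1+Q/a_s)^{1+1/s}$, so $(1+Q/a_s)^{1/s}$ is nonincreasing in $s$. For $1\le t<n$, iterating (E.1) from $s=n-t$ now gives
$$
a_n\ge a_{n-t}\,(1+Q/a_{n-t})^{-t/(n-t)} .
$$
Finally, $\mathbb EN_{n-t}=x2^t$, so another application of Jensen's inequality gives
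$$
a_{n-t}\ge(1-2^{-t})^{x2^t}\ge\max\{e^{-x(1+2^{-t})},\,4^{-x}\}.
$$
Hence $-\log a_n\le x\{1+2^{-t}+t\psi(x)/(n-t)\}$. Minimizing over $t$ completes the proof. $\square$

*Proof of Theorem 4.1.* Use (1) with $\sigma$ symmetric, and condition on which vectors are drawn from $\nu$. Condition also on the value $\eta$ of the first such vector, or of $\xi^{(1)}$ if there is none. There remain $M$ independent draws from $\sigma$, and miscoverage requires all of them to agree with $\eta$ in some coordinate. Multiply these draws by $\eta$. For $M\ge2$, Lemma S.1 bounds the conditional miscoverage by
$$
1-\exp\{-(1+\varepsilon_M)d2^{-M}\}\le g_M((1+\varepsilon_M)d).
$$
For $M\le1$ the right side is $1$. This proves (2).

The lower bound in (3) follows from Theorem 3.1 and $\delta_A\le\delta_O$. For the upper bound, concavity gives $g_m((1+\varepsilon)d)\le(1+\varepsilon)g_m(d)$. If $\delta\le1/4$ and $B\ge2$, Hoeffding's inequality gives $\mathbb P(M<B/4)\le e^{-B/8}$. Outside this event, $\varepsilon_M=O(\log B/B)$. $\square$

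## S.3 Proof of Theorem 4.2

In this proof, constants depend only on $d$, and $B$ is large. Let $\mu$ be symmetric with $\mathbb P(N=0)\le(1-p)^d$. We show that $\mu$ is uniform.

Let $f_T=2^{|T|}\mu_T$, and let $\langle\cdot\rangle$ denote the uniform average over $\{-1,1\}^T$. Then $\langle f_T\rangle=1$ and $q_T=p^{|T|}\langle f_T^B\rangle$. Put
$$
D_j=\sum_{|T|=j}(q_T-p^j)\ge0,\qquad b_j=\max_{1\le|T|\le j}|\mathbb E\xi_T| .
$$
Symmetry gives $b_1=0$ and $b_{2l+1}=b_{2l}$ for $l\ge1$. Also $D_0=D_1=0$.

If $j\le d$ and $b_j=O(1/B)$, then $f_T=1+O(1/B)$ for $|T|=j$. Taylor's theorem and Parseval's identity then give $D_j\asymp p^jB^2b_j^2$. In particular,
$$
b_{2l}=O(1/B)\quad\Longrightarrow\quad D_{2l+1}\le D_{2l}/2 . \tag{E.2}
$$

We prove $b_d=O(1/B)$ by induction. Suppose $b_{2i-1}=O(1/B)$ and $2i\le d$. Truncated inclusion–exclusion gives
$$
\mathbb P(N=0)=\sum_{j<2i}(-1)^j\Big\{\binom djp^j+D_j\Big\}+\mathbb E\Big[\binom{N-1}{2i-1};\,N\ge1\Big].
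$$
By (E.2), the terms $D_j$ make a nonnegative total contribution. The last expectation is at least $q_T$ for every $T$ of size $2i$. Comparing with $(1-p)^d\le\sum_{j\le2i}(-1)^j\binom djp^j$, we get $q_T\le\binom d{2i}p^{2i}$.

Thus $f_T^B\le4^d$ pointwise, so $f_T\le1+O(1/B)$. Since $\langle f_T\rangle=1$, we get $|f_T-1|=O(1/B)$. Hence $b_{2i+1}=b_{2i}=O(1/B)$, which completes the induction.

Full inclusion–exclusion and (E.2) now give
$$
0\ge\mathbb P(N=0)-(1-p)^d=\sum_j(-1)^jD_j\ge\frac12\sum_{j\text{ even}}D_j .
$$
All $D_j$ therefore vanish, so $b_d=0$ and $\mu$ is uniform. $\square$

## S.4 Proof of Theorem 5.1

Let $\mathcal C$ be a coset of a subgroup of $\{-1,1\}^d$. Call $\mathcal C$ *simple* if no $\eta_T$ with $|T|\in\{1,2\}$ is constant on it. A *line* of $\mathcal C$ is a triple $T$ for which $\eta_T$ is constant on it. Set
$$
\ell_d=\sum_{i<k}\binom{2^i}2+\binom r2,
$$
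and call $\mathcal C$ *extremal* if it is simple and has $\ell_d$ lines.

We use Theorem 1.5 of Samotij and Sudakov (2016), with the equality case stated after it. Let $a\ge1$ and $2^n-2^h\le a<2^n-2^{h-1}$. Among $a$-element sets $A\subseteq\mathbb F_2^n$, the number of solutions of $x+y=z$ in $A$ is minimal exactly when there is a subgroup $H$ of order $2^h$ such that $A\supseteq\mathbb F_2^n\setminus H$ and $A\cap H$ is sum-free.

**Lemma S.2.** *A simple coset has at most $\ell_d$ lines, and extremal cosets exist. An extremal coset $\mathcal C$ has the following properties.*

1. *It has $2^{k+1}$ elements and is the solution set of the relations given by its lines.*
2. *Every $\eta_T$ that is not constant on $\mathcal C$ agrees there, up to sign, with some $\eta_i$ or $\eta_i\eta_j$, $i\ne j$.*
3. *The uniform law on $\mathcal C$ is balanced and pairwise independent, and has coverage $c(B,d)$ for every $B$.*

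*Proof.* The characters of the underlying subgroup form an $\mathbb F_2$-vector space $V$ of size $|\mathcal C|$, spanned by the coordinate characters $x_1,\dots,x_d$. Every spanning family arises in this way. The product $\eta_T$ is constant on $\mathcal C$ exactly when $\sum_{j\in T}x_j=0$. Thus simplicity means that $X=\{x_1,\dots,x_d\}$ consists of $d$ distinct nonzero vectors.

Let $A=V\setminus(X\cup\{0\})$. Exactly $|X||A|/2$ zero-sum triples of nonzero vectors meet both $X$ and $A$. Maximizing the number of such triples in $X$ therefore amounts to minimizing their number in $A$. By the cited theorem with $h=k+1$, a spanning set $X$ attains the maximum exactly when $|V|=2^{k+1}$ and $A$ is sum-free; the case $A=\emptyset$ is immediate. In any $V$ of dimension at least $k+1$, one maximizer consists of the nonzero vectors of a $k$-dimensional subspace and $r$ vectors from one other coset of it. It has $\ell_d$ zero-sum triples. This proves the first assertion and the claim about size.

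The solution set of the line relations of $\mathcal C$ is an extremal coset containing $\mathcal C$, so the two are equal. Since $|X\cup\{0\}|>|V|/2$, every vector is a sum of two elements of $X\cup\{0\}$, which gives part 2.

Under the uniform law, nonconstant products have mean zero, giving balance and pairwise independence. The vectors $\xi^{(b)}\xi^{(1)}$, $2\le b\le B$, define a uniformly random linear map $V\to\mathbb F_2^{B-1}$, and $N=0$ exactly when its kernel avoids $X$. As $A$ is sum-free, the kernel must then be $\{0\}$ or $\{0,y\}$ with $y\in A$. Since $|A|=2^k-r$, this has probability
$$
\prod_{i\le k}(1-2^ip)+(2^k-r)\,p\prod_{i<k}(1-2^ip)=c(B,d). \qquad\square
$$

*Proof of Theorem 5.1.* Lemma S.2 gives the lower bound. For the upper bound, set
$$
\kappa=d^6B^2(39/40)^B .
$$
For sufficiently large $C$, the condition $B\ge C\log(2d)$ makes $\kappa$ smaller than any prescribed absolute constant. All $O(\cdot)$ constants below are absolute. Let $\mu$ be balanced with coverage at most $c(B,d)$. We show that its coverage is also at least $c(B,d)$.

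**Step 1: Correlations are small.** We have $\mathbb P(N=0)=1-dp+\mathbb E(N-1)_+$. The numbers $1,2,\dots,2^{k-1},r$ have sum $d$, and their pairwise products have sum $\binom d2-\ell_d$. Bonferroni's inequality for the product $c(B,d)$ therefore gives
$$
\mathbb E(N-1)_+\le p^2\Big\{\binom d2-\ell_d\Big\}. \tag{E.3}
$$
With $\rho_{ij}=\mathbb E\xi_i\xi_j$,
$$
q_{ij}=\frac{p^2}2\big\{(1+\rho_{ij})^B+(1-\rho_{ij})^B\big\}\ge p^2(1+\rho_{ij}^2).
$$
Since $q_{ij}\le\mathbb E(N-1)_+$, we get $(1+|\rho_{ij}|)^B\le d^2$. Thus $|\rho_{ij}|\le1/60$ for large $C$.

**Step 2: Reduction to pairs and triangles.** Call a triple $T$ a *triangle* if $|\mathbb E\xi_T|\ge0.9$, and put $\beta_T=(1-|\mathbb E\xi_T|)/2\le1/20$. Two triangles cannot share a pair, because their remaining coordinates would have correlation at least $0.8$ in absolute value. For every triple,
$$
8\mu_T(\eta)=1+3m(\eta)+\eta_T\,\mathbb E\xi_T,\qquad m(\eta)=\frac13\sum_{\{i,j\}\subset T}\rho_{ij}\eta_i\eta_j . \tag{E.4}
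$$
So $\mu_T(\eta)\le39/160$ if $T$ is not a triangle.

Define $G$ by
$$
(|S|-1)_+=\binom{|S|}2-\#\{\text{triangles in }S\}+G(S).
$$
Then $|G|\le d^2$. Also $G(S)=0$ unless $S$ contains a triple that is not a triangle, because otherwise $|S|\le2$ or $S$ is itself a triangle.

Keeping the family of triangles fixed, let $R(\nu_1,\dots,\nu_B)$ be the integral of $G(S)$ against $\nu_1\otimes\dots\otimes\nu_B$. This is a symmetric multilinear form in signed measures. Write $R[\nu]=R(\nu,\dots,\nu)$. Suppose $\nu_3,\dots,\nu_B$ are probability measures under which each sign pattern on each non-triangle triple has probability at most $39/160$. A union bound over triples and patterns gives
$$
|R(\nu_1,\dots,\nu_B)|\le2d^5\Big(\frac{39}{160}\Big)^{B-2}\|\nu_1\|_1\|\nu_2\|_1=O\Big(\frac{p^2\kappa}{dB^2}\Big)\|\nu_1\|_1\|\nu_2\|_1 . \tag{E.5}
$$

**Step 3: An inequality for one triangle.** Let $\pi_s(\beta)=(1-\beta)^s+\beta^s$. Then $\pi_s(\beta_T)$ is the probability that $\xi_T$ is constant across $s$ draws. We claim that every triangle satisfies
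$$
\sum_{\{i,j\}\subset T}q_{ij}-q_T\ge p^2\{3-\pi_B(\beta_T)\}. \tag{E.6}
$$
Write $\beta=\beta_T$, and consider the four patterns $\eta$ with $\eta_T\mathbb E\xi_T>0$. They project bijectively onto the four patterns of each pair, so $m(\eta)$ averages to zero over them. By (E.4),
$$
4\mu_T(\eta)=1-\beta+\tfrac32m(\eta),\qquad4\mu_T(-\eta)=\beta+\tfrac32m(\eta).
$$
Since $0\le\mu_T(-\eta)\le\beta$, each $m(\eta)$ lies in $I=[-2\beta/3,\,2\beta]$. By convexity of the $B$th power, the left side of (E.6) is at least $p^2$ times the average of $\Phi(m(\eta))$, where
$$
\Phi(m)=3(1+m)^B-(1-\beta+\tfrac32m)^B-(\beta+\tfrac32m)^B .
$$
On $I$, we have $0\le1-\beta+\frac32m\le1+m$ and $0\le\beta+\frac32m\le(1+m)/3$. Hence, for $B\ge3$,
$$
\Phi''(m)\ge B(B-1)(1+m)^{B-2}\big(3-\tfrac94\cdot\tfrac43\big)=0 .
$$
Jensen's inequality bounds the average below by $\Phi(0)$, which proves (E.6).

Let $\sum'$ run over the pairs that lie in no triangle. Summing over triangles and these pairs gives
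$$
\mathbb E(N-1)_+\ge p^2\Big\{\binom d2-\sum_T\pi_B(\beta_T)+{\sum}'\rho_{ij}^2\Big\}+R[\mu]. \tag{E.7}
$$
Together with (E.3) and (E.5), this yields $\sum_T\pi_B(\beta_T)\ge\ell_d-O(\kappa)$.

**Step 4: The law concentrates on an extremal coset.** For $s\in\{B-1,B\}$, let $\mathcal C_s$ be the smallest coset containing $\xi^{(1)},\dots,\xi^{(s)}$. Let $J_s$ count the triangles that are lines of $\mathcal C_s$. Then
$$
\mathbb EJ_s=\sum_T\pi_s(\beta_T)\ge\ell_d-O(\kappa).
$$
By Step 1, $\mathcal C_s$ fails to be simple with probability at most $2d^2(0.51)^s$. By Lemma S.2,
$$
J_s\le\ell_d-\mathbf 1\{\mathcal C_s\text{ not extremal}\}+(d^2+1)\mathbf 1\{\mathcal C_s\text{ not simple}\}.
$$
Taking expectations shows that both cosets are extremal with probability $1-O(\kappa)$. In that case they are nested and of equal size, so $\xi^{(B)}\in\mathcal C_{B-1}$. Since $\xi^{(B)}$ is independent of $\mathcal C_{B-1}$, some extremal coset $\mathcal C$ has $\mu(\mathcal C)\ge1-O(\kappa)$.

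Every line of $\mathcal C$ is then a triangle. By part 2 of Lemma S.2, every other triple has $|\mathbb E\xi_T|\le1/60+O(\kappa)$. So the triangles are exactly the $\ell_d$ lines of $\mathcal C$.

**Step 5: Comparison with the uniform law on $\mathcal C$.** Put
$$
D=\sum_{i<j}\rho_{ij}^2+\sum_T\beta_T .
$$
Part 1 of Lemma S.2 gives $1-\mu(\mathcal C)\le D$. A pair in a triangle $T$ has $|\rho_{ij}|\le2\beta_T$, because the third coordinate has mean zero. Moreover, for $\beta\le1/20$,
$$
1-\pi_B(\beta)\ge2\beta(1-\beta)\ge\beta+12\beta^2 .
$$
Thus (E.7) gives
$$
\mathbb E(N-1)_+\ge p^2\Big\{\binom d2-\ell_d+D\Big\}+R[\mu]. \tag{E.8}
$$
By (E.3) and (E.5), $D=O(\kappa)\le1$.

Let $\mu_0$ be uniform on $\mathcal C$. Under $\mu_0$, we have $q_T=p^2$ for all pairs and triangles, so $\mathbb E_{\mu_0}(N-1)_+=p^2\{\binom d2-\ell_d\}+R[\mu_0]$. It remains to show that $|R[\mu]-R[\mu_0]|\le p^2D$.

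Write $h=\mu-\mu_0=h_1+h_2$, where $h_1=\mu|_{\mathcal C}-\mu(\mathcal C)\mu_0$ and $\|h_2\|_1\le2D$. The measure $h_1$ has total mass zero. By part 2 of Lemma S.2, its other Fourier coefficients on $\mathcal C$ are at most $\sqrt D+D$ in absolute value, and there are fewer than $2d$ of them. Cauchy–Schwarz and Parseval give $\|h_1\|_1^2\le8dD$. Hence $\|h\|_1^2=O(dD)$.

The set $S$ depends only on the products $\xi^{(b)}\xi^{(1)}$. When the last $B-1$ draws have law $\mu_0$, the law of these products is the same for every value of $\xi^{(1)}\in\mathcal C$. Therefore $R(h_1,\mu_0,\dots,\mu_0)=0$.

Telescoping twice writes $R[\mu]-R[\mu_0]$ as $B\,R(h_2,\mu_0,\dots,\mu_0)$ plus $\binom B2$ terms, each having two arguments equal to $h$ and the rest equal to $\mu$ or $\mu_0$. Non-triangle triples are uniform under $\mu_0$, so (E.5) applies to every term. It gives
$$
|R[\mu]-R[\mu_0]|=O\Big(\frac{p^2\kappa}{dB^2}\Big)(BD+B^2dD)=O(\kappa)\,p^2D .
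$$
This is at most $p^2D$ for large $C$. By (E.8), the coverage of $\mu$ is at least that of $\mu_0$, which is $c(B,d)$. $\square$

## S.5 Proof of Theorem 5.2

We apply the classical method of quadratic minorants for moment problems (Karlin and Studden, 1966) at each step of the one-sided process.

**Properties of $\varphi$.** We have $\varphi(2x)=(1-x)\varphi(x)$, $\varphi(1)\ge1/4$, and $\varphi\le\varphi_+$ on $[0,4]$. On $[0,2]$, the function $\varphi$ is a product of nonnegative decreasing linear functions, with $\varphi'(0)=-1$. So $\varphi_+$ is convex, nonincreasing and $1$-Lipschitz on $[0,\infty)$.

The functional equation gives $\varphi(x)=\sum_{j\ge0}(-x)^j/\prod_{i=1}^j(2^i-1)$. Hence, for $0\le x\le4$,
$$
-\varphi'''(x)=\frac27-\frac{8x}{105}+\frac{4x^2}{651}-\cdots\ge\frac27-\frac{8x}{105}+\frac{x^2}{200}>0 .
$$
Here we used that, from the quadratic term on, the series alternates with successive ratios at most $8/63$ in absolute value.

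**One step.** Condition on $\xi^{(1)}$, and take $n=B-1$ and $\zeta^{(b)}=\xi^{(b+1)}\xi^{(1)}$. These vectors are iid and balanced, and $N=N_n$. Define
$$
F_j(m)=\frac{\varphi_+((m+1)2^{-j})}{\varphi(2^{-j})},
$$
so that $F_0(N_n)=\mathbf 1\{N_n=0\}$. For $0\le s<n$, put $j=n-s$ and $z=2^{-j}$. We claim that
$$
\mathbb E[F_{j-1}(N_{s+1})\mid S_s]\ge F_j(N_s)-\frac{16z^2}3\sum_{\substack{i,l\in S_s\\ i\ne l}}\Big(\frac14-u_{il}\Big)_+, \tag{E.9}
$$
where the sum is over ordered pairs.

Let $m=N_s$ and $x=(m+1)z$. If $x\ge2$, then $F_j(m)=0$ and the claim is trivial. Otherwise $Y=2z(N_{s+1}+1)$ lies in $[0,2x]\subset[0,4]$. Let $P$ be the quadratic that agrees with $\varphi$ at $x$ and $2x$ and is tangent to it at $x$. For $y\in[0,2x]$, the interpolation remainder is
$$
\varphi(y)-P(y)=\tfrac16\varphi'''(\tilde y)(y-x)^2(y-2x)\ge0
$$
for some $\tilde y\in[0,4]$. Thus $\varphi_+(Y)\ge P(Y)$. The leading coefficient of $P$ is
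$$
\omega=\frac{-\varphi'(x)-\varphi(x)}x=\sum_{i\ge1}4^{-i}\prod_{l\ne i}(1-x2^{-l})\in[0,1/3].
$$

Given $S_s$, the variable $N_{s+1}$ has mean $m/2$ and variance $m/4+\sum_{i\ne l}(u_{il}-1/4)$. Compare it with the variable that equals $(m-1)/2$ with probability $m/(m+1)$ and equals $m$ otherwise. This variable has mean $m/2$ and variance $m/4$, and its two values correspond to $Y=x$ and $Y=2x$. Therefore
$$
\mathbb E[P(Y)\mid S_s]=\frac{m\varphi(x)+\varphi(2x)}{m+1}+4z^2\omega\sum_{i\ne l}\Big(u_{il}-\frac14\Big).
$$
The first term equals $(1-z)\varphi(x)$. Dividing by $\varphi(2z)=(1-z)\varphi(z)\ge1/4$ proves (E.9).

**Pairwise independent signs.** Here $u_{il}=1/4$, so iterating (E.9) gives
$$
\mathbb P(N_n=0)\ge F_n(d)=\varphi_+(\lambda+p)/\varphi(p).
$$
When $d+1$ is a power of two, this equals $c(B,d)$ by the functional equation, and Lemma S.2 shows that it is attained.

**General balanced signs.** A pair lies in $S_s$ with probability $u_{il}^s$. For $s\ge1$ and $u\ge0$, we have $u^s(1/4-u)_+\le4^{-s-1}/(es)$. The expected loss in (E.9) is thus at most $4\lambda^2/(3es)\le\lambda^2/(2s)$. Summing over $n-t\le s<n$ and using the convexity of $F_t$, we obtain
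$$
\mathbb P(N_n=0)\ge\mathbb EF_t(N_{n-t})-\frac{\lambda^2t}{2(n-t)}\ge F_t(\lambda2^t)-\frac{\lambda^2t}{2(n-t)} .
$$
Now put $z=2^{-t}$. If $\lambda(1+z)<2$, then $\lambda+z<2$ and
$$
F_t(\lambda2^t)=\prod_{i\ge1}\Big(1-\frac\lambda{2^i-z}\Big)\ge\varphi_+(\lambda(1+z)),
$$
because $(2^i-z)(1+z)\ge2^i$. If $\lambda(1+z)\ge2$, the bound $F_t(\lambda2^t)\ge\varphi_+(\lambda(1+z))=0$ is trivial. In both cases the Lipschitz property gives $F_t(\lambda2^t)\ge\varphi_+(\lambda)-\lambda2^{-t}$. Averaging over $\xi^{(1)}$ completes the proof. $\square$
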